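# Short Proofs for Two Lexicographic Max-Ordering Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs for the algorithmic results of Ehrgott's paper on lexicographic max-ordering. Section 1 sets up the problem and reviews earlier proofs. Section 2 contains the only auxiliary fact needed, a counting argument about sorted vectors.

Section 3 treats the algorithms. For one sum and one bottleneck objective with nonnegative weights, the published algorithm can return a wrong answer. We give a counterexample and prove the published time bound for a corrected version. The main result is the correctness of Ehrgott's algorithm for $Q$ criteria. Our proof never compares the intermediate rounds with an optimal solution, and it holds for arbitrary real objectives on a finite nonempty feasible set.

## 1 Introduction

Let $E$ be a set of $m$ elements and let $\mathcal F$ be a nonempty family of nonempty subsets of $E$, the feasible solutions. Objectives $f_1,\dots,f_Q:\mathcal F\to\mathbb R$ are to be minimized, and we write $f=(f_1,\dots,f_Q)$. Given weights $w_q:E\to\mathbb N_0$, we call $f_q(F)=\sum_{e\in F}w_q(e)$ a *sum* objective and $f_q(F)=\max_{e\in F}w_q(e)$ a *bottleneck* objective.

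**Definition 1**

1. For $x\in\mathbb R^Q$, the vector $\Theta(x)$ lists the entries of $x$ in nonincreasing order. We abbreviate $\Theta(f(F))$ to $\Theta(F)$.
2. We write $x\le y$ if $x_j\le y_j$ for all $j$. We write $x\le_{lex}y$ if $x=y$, or if $x$ is smaller at the first position where they differ. Thus $x\le y$ implies $x\le_{lex}y$.
3. A solution $F\in\mathcal F$ is a *lex-MO solution* if $\Theta(F)\le_{lex}\Theta(G)$ for all $G\in\mathcal F$.

Ehrgott [5] states two theorems on computing such solutions, and we keep his numbering. Theorem 1 concerns one sum and one bottleneck objective. Theorem 2, which we regard as the main theorem, concerns any number of bottleneck objectives.

The proof of Theorem 2 in [5] shows by induction that round $q$ of the algorithm returns the $q$-th entry of the optimal vector. This takes two inequalities in every round. One of them, that no subproblem undercuts the optimum, is asserted there without argument. Our proof does not need it. We show that the computed vector is a lexicographic lower bound for every solution, and that a solution from the last round meets this bound. Sorted vectors are compared only once, at the end.

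Related round-by-round methods appear in [3] and [8]. Abernethy, Schapire and Syed [1, Theorem 3] give a short inductive proof for the scheme that constrains the sorted values directly. Ehrgott's algorithm instead constrains individual objectives and discards some of the choices, so their theorem does not apply to it as it stands.

Two ideas in our proof have precedents. Using the sorted order of a solution as a tuple of indices comes from [5]. Arguing from the final solution and a first position of difference occurs in the analysis of approximate solvers by Hartman et al. [7]. The threshold method in Section 3.1 is classical, see [2] and [6]. No result of these papers is used in our proofs.

## 2 A Property of Sorted Vectors

The following fact is well known. Dijkstra [4] calls an equivalent statement the ladder theorem.

**Proposition 1** *Let $v_1\ge\dots\ge v_Q$ and let $(i_1,\dots,i_Q)$ be a permutation of $\{1,\dots,Q\}$. If $x_{i_j}\le v_j$ for all $j$, then $\Theta(x)\le v$. In particular, $x\le y$ implies $\Theta(x)\le\Theta(y)$.*

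**Proof:**
Only the $j-1$ entries $x_{i_1},\dots,x_{i_{j-1}}$ can exceed $v_j$, so the $j$-th largest entry of $x$ does not. For the last assertion take $v=\Theta(y)$ and a permutation that sorts $y$. □

## 3 Algorithms

### 3.1 A sum objective and a bottleneck objective

Let $Q=2$, with $f_1$ a sum objective and $f_2$ a bottleneck objective. Algorithm 1 of [5] runs through the values $b$ of $w_2$ in decreasing order. For each it minimizes $f_1$ using only elements with $w_2(e)\le b$. As soon as $\max\{f_1,f_2\}$ rises above its best value so far, the algorithm stops and returns the preceding solution. This rule can fail, so Theorem 1 of [5] is false as printed.

**Example 1** *Let $\mathcal F=\{\{e_1\},\{e_2\},\{e_3\}\}$, where the weights $(w_1,w_2)$ of the three elements are $(1,3)$, $(3,2)$ and $(4,1)$. The thresholds $3,2,1$ give the unique minimizers $\{e_1\},\{e_2\},\{e_3\}$, for which $\max\{f_1,f_2\}$ equals $3,3,4$. The rule returns $\{e_2\}$, with sorted vector $(3,2)$. But $\{e_1\}$ has sorted vector $(3,1)$.*

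Dropping the stopping rule and keeping the best candidate repairs the algorithm. It also removes the need for the analysis in [5] of where the two sequences of objective values cross.

**Algorithm 1 (corrected)**

**Step 1** Put $W=1+\sum_{e\in E}w_1(e)$. For each value $b$ taken by $w_2$, give $e$ the weight $w_1(e)$ if $w_2(e)\le b$, and the weight $W$ otherwise. Find any $F_b\in\mathcal F$ of minimum total weight.

**Step 2** Return an $F_b$ for which $\Theta(F_b)$ is lexicographically smallest.

**Theorem 1** *The corrected Algorithm 1 returns a lex-MO solution in time $\mathcal O(mS(\mathcal F))$, where $S(\mathcal F)\ge m$ is the time needed to read nonnegative weights and minimize their sum over $\mathcal F$.*

**Proof:**
Take any $G\in\mathcal F$ and put $b=f_2(G)$. For this threshold $G$ has total weight $f_1(G)<W$. Hence $F_b$ contains no element of weight $W$, which gives $f_2(F_b)\le f_2(G)$ and $f_1(F_b)\le f_1(G)$. By Proposition 1, $\Theta(F_b)\le\Theta(G)$, and the returned solution is at least as good as $F_b$. There are at most $m$ thresholds, each costing one sum problem and $\mathcal O(m)$ further operations. □

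### 3.2 Any number of objectives

From now on $f_1,\dots,f_Q$ are arbitrary real functions on $\mathcal F$. The algorithm computes numbers $t_1,\dots,t_Q$, one in each round. They are called $\Theta_1,\dots,\Theta_Q$ in [5].

**Definition 2** *Let $I=(i_1,\dots,i_k)$ be a tuple of distinct indices from $\{1,\dots,Q\}$, with $0\le k<Q$. Once $t_1,\dots,t_k$ are known, $P(I)$ is the problem*

$$\text{minimize }\ \max_{l\notin I}f_l(F)\quad\text{subject to}\quad F\in\mathcal F,\quad f_{i_j}(F)\le t_j\ \ (j=1,\dots,k).$$

*Its optimal value is $M(I)$, with $M(I)=\infty$ if the problem is infeasible.*

In the notation of [5], $M(I)=MOB(I,(t_1,\dots,t_k))$.

**Algorithm 2 (Ehrgott)** For $q=1,\dots,Q$:

**Step 1** If $q=1$, *examine* the empty tuple. If $q\ge2$, *examine* those tuples $(i_1,\dots,i_{q-1})$ of distinct indices that satisfy $M(i_1,\dots,i_{q-2})\le t_{q-1}$.

**Step 2** Let $t_q$ be the least value $M(I)$ among the tuples examined in this round.

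As in the worked example of [5], the test in Step 1 is not applied in the first round. We say that $F$ *attains* $t_q$ if it is feasible, with objective value $t_q$, for $P(I)$ for some tuple $I$ examined in round $q$.

**Theorem 2** *The vector $t=(t_1,\dots,t_Q)$ computed by Algorithm 2 is the lexicographic minimum of $\Theta(G)$ over $G\in\mathcal F$. Some solution attains $t_Q$, and every solution that does is a lex-MO solution.*

**Proof:**

1. *We have $\infty>t_1\ge\dots\ge t_Q$.* The value $t_1$ is finite because $\mathcal F\ne\emptyset$. If $F$ attains $t_q$ with the tuple $I$ and $q<Q$, then any extension $(I,i)$ is examined in the next round. Since $f_l(F)\le t_q$ for all $l\notin I$, the solution $F$ is feasible for $P(I,i)$ with value at most $t_q$. So $t_{q+1}\le t_q$.

2. *We have $t\le_{lex}\Theta(G)$ for every $G\in\mathcal F$.* Suppose the two vectors agree before position $q$, and order the indices so that $f_{i_j}(G)=\Theta_j(G)$ for all $j$. For each $k\le q$, the solution $G$ is feasible for $P(i_1,\dots,i_{k-1})$ with value $\Theta_k(G)$. The case $k=q-1$, needed only if $q\ge2$, shows that $(i_1,\dots,i_{q-1})$ is examined. The case $k=q$ then gives $t_q\le\Theta_q(G)$.

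3. As $t_Q$ is finite, some solution attains it. Let $F$ be any such solution, with tuple $(i_1,\dots,i_{Q-1})$, and let $i_Q$ be the remaining index. Then $f_{i_j}(F)\le t_j$ for all $j$, so $\Theta(F)\le t$ by part 1 and Proposition 1. With part 2,
$$\Theta(F)\le_{lex}t\le_{lex}\Theta(G)\qquad\text{for all }G\in\mathcal F.$$
Thus $F$ is a lex-MO solution, and $G=F$ gives $\Theta(F)=t$. □

For bottleneck objectives this is Theorem 2 of [5]. The converse of its last assertion also follows: if $G$ is a lex-MO solution, then $\Theta(G)=t$, and part 2 with $q=Q$ shows that $G$ attains $t_Q$.

The bottleneck form matters only for solving the subproblems. As observed in [5], $P(I)$ is then a single bottleneck problem. One deletes every $e$ with $w_{i_j}(e)>t_j$ for some $j$, and gives each remaining element the weight $\max_{l\notin I}w_l(e)$. If the values $M(I)$ are stored, at most $\sum_{k=0}^{Q-1}Q!/(Q-k)!<2\,Q!$ subproblems are solved.

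**Example 2** *Let $\mathcal F=\{A,B\}$ with $f(A)=(3,2,2)$ and $f(B)=(2,3,1)$. Table 1 shows the run of Algorithm 2.*

| $q$ | examined tuples $I$ | values $M(I)$ | $t_q$ |
|---|---|---|---|
| 1 | $()$ | 3 | 3 |
| 2 | $(1),\ (2),\ (3)$ | 2, 2, 3 | 2 |
| 3 | $(1,2),\ (1,3),\ (2,1),\ (2,3)$ | 2, 2, 1, 2 | 1 |

Table 1: The three rounds in Example 2

*Both solutions attain $t_1$ and $t_2$. Only $B$ attains $t_3$, with the tuple $(2,1)$, so it is the unique lex-MO solution, and $\Theta(B)=(3,2,1)$.*

## References

[1] J. Abernethy, R.E. Schapire, and U. Syed. Lexicographic optimization: Algorithms and stability. *Proceedings of Machine Learning Research*, 238, 2024. arXiv:2405.01387.

[2] O. Berman, D. Einav, and G. Handler. The constrained bottleneck problem in networks. *Operations Research*, 38(1):178–181, 1990.

[3] S. Bouveret and M. Lemaître. Computing leximin-optimal solutions in constraint networks. *Artificial Intelligence*, 173(2):343–364, 2009.

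[4] E.W. Dijkstra. The ladder theorem. Manuscript EWD1258a, E.W. Dijkstra Archive, University of Texas at Austin.

[5] M. Ehrgott. Lexicographic max-ordering – a solution concept for multicriteria combinatorial optimization. Preprint 268, Fachbereich Mathematik, Universität Kaiserslautern.

[6] J. Gorski, K. Klamroth, and S. Ruzika. Generalized multiple objective bottleneck problems. Report in Wirtschaftsmathematik 131, Technische Universität Kaiserslautern, 2010.

[7] E. Hartman, A. Hassidim, Y. Aumann, and E. Segal-Halevi. Leximin approximation: From single-objective to multi-objective. arXiv:2303.12506, 2023.

[8] W. Ogryczak and T. Śliwiński. On direct methods for lexicographic min-max optimization. In *Computational Science and Its Applications – ICCSA 2006*. Springer, 2006.
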